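# Emergency Inventory Pre-Positioning in Uncapacitated Networks: A Short Proof of the Closed-Form Robust Solution for the Deprivation Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Supplies stored ahead of a disaster may themselves be damaged by it. Ni, Shu, and Song (2018) describe this risk by a budgeted uncertainty set. They solve the resulting min-max model in closed form in five cases, assuming that the relief network is strongly connected and uncapacitated and that shortage is the only cost. We give a short proof of their theorem that covers all five cases. Each set of nodes has an explicit allocation with a guaranteed usable proportion. Capping the most likely proportions at the best of these guarantees produces an admissible disaster in which no allocation does better. The proof invokes no duality or minimax theorem and does not enumerate orderings of the nodes. Under the same network and cost assumptions, it also covers fractional budgets and data outside the five cases.

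**Keywords:** inventory pre-positioning; deprivation cost; budgeted uncertainty; min-max robust optimization; water-filling

## 1 Introduction

A relief agency that keeps all its stock at the most promising site may lose much of it in a single event. An agency that spreads its stock must use less promising sites. Ni et al. (2018) study this trade-off in a two-stage robust model with uncertainty budgets in the style of Bertsimas and Sim (2004). Their main structural result, Theorem 5 of their paper, gives explicit optimal allocations when the network is strongly connected and uncapacitated and only the deprivation cost, i.e., the cost of unmet demand, is counted. That theorem is the subject of this paper.

The original proof, the only one of the full theorem known to us, has several stages. It dualizes the second stage problem and evaluates the worst case by an argument taken from the proof of an earlier proposition. It then divides the allocations among $n$ nodes into $n!$ regions, one for each ordering of the potential losses. For each region it dualizes a linear program, solves the dual, and recovers a primal solution. Finally, it optimizes over the orderings.

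Closely related max-min problems appear in two other streams of literature, and we borrow an idea from each. The first stream concerns security games (see, e.g., Kiekintveld et al., 2009, Emadi and Bhattacharya, 2020), in which a defender lowers the most attractive targets to a common level. The ORIGAMI algorithm of Kiekintveld et al. (2009) finds this level by adding targets in sorted order until the resources run out or some target is fully covered. The disaster constructed in our proof has the same water-filling form. Emadi and Bhattacharya (2020) analyze a zero-sum version by perturbation arguments. With one attacked target, their game corresponds to case (e) below with lower bound zero.

The second stream concerns max-min problems over polymatroids (see, e.g., Fujishige, 1980, Hellerstein and Lidbetter, 2023). There the value is an extremal ratio over subsets, and an optimal strategy uses inverse weights on an extremal subset. For a uniform matroid, the game of Hellerstein and Lidbetter (2023) corresponds to case (d) below.

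In this paper, we *define* the water level as an extremal ratio over subsets. The level then needs no iterative construction and no distinction between stopping conditions, and it comes with an allocation that attains it. No result from the works above is assumed. Our contributions are the following.

- We prove Theorem 5 of Ni et al. (2018) in full. After an elementary evaluation of the second stage cost, the proof consists of two inequalities, and the five cases are substitutions into one formula.

- Under the same network and cost assumptions, the two inequalities solve the model for every real budget in $[0,n]$ and for arbitrary lower bounds strictly below the most likely values. At most $2n$ explicit allocations need to be compared.

Section 2 states the model and Section 3 presents the results. Section 4 gives a small example, and Section 5 concludes. All proofs are in Appendix A, where A.1–A.3 form the complete proof of the main theorem.

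## 2 Model Formulation

Let $\mathcal G(N,A)$ be a network with nodes $N=\{1,\dots,n\}$, in which a two-way road is a pair of opposite arcs. We work under the hypotheses of Theorem 5 of Ni et al. (2018):

(i) the network is strongly connected, and neither facilities nor arcs have capacity limits;

(ii) opening facilities, handling stock, and leaving stock unused cost nothing;

(iii) transportation costs nothing.

Before the disaster, the planner opens facilities and distributes $R\ge0$ units among them. By (i) and (ii), nothing is lost by opening every facility, and we do so throughout. The remaining first stage decision is an *allocation*, i.e., a vector $\mathbf r\ge\mathbf 0$ with $\sum_{i\in N}r_i=R$.

The disaster determines a demand $d_i\ge0$ and a usable proportion $\rho_i\ge0$ at each node $i$. The planner then chooses the flows $\mathbf x$, the unused stock $\mathbf z^+$, and the shortages $\mathbf z^-$. With unit shortage costs $q_i^-\ge0$, the second stage cost is

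$$
\begin{aligned}
\mathcal Q(\mathbf r,\mathbf d,\boldsymbol\rho)=\min_{\mathbf x,\mathbf z^+,\mathbf z^-\ge\mathbf 0}\quad&\sum_{i\in N}q_i^-z_i^-\\
\text{s.t.}\quad&\rho_ir_i+\sum_{j:(j,i)\in A}x_{ji}-\sum_{j:(i,j)\in A}x_{ij}-z_i^++z_i^-=d_i,\quad\forall i\in N.
\end{aligned}\tag{1}
$$

The demand vector ranges over a nonempty compact set $D\subseteq\mathbb R^n_+$, such as the budgeted demand set of Ni et al. (2018). Each proportion has a lower bound, a most likely value, and an upper bound, with $0\le\rho_i^L<\rho_i^M\le\rho_i^U$. Its normalized deviation is

$$
\eta_i(\boldsymbol\rho)=\begin{cases}(\rho_i^M-\rho_i)/(\rho_i^M-\rho_i^L),&\text{if }\rho_i\le\rho_i^M,\\(\rho_i-\rho_i^M)/(\rho_i^U-\rho_i^M),&\text{if }\rho_i>\rho_i^M.\end{cases}
$$

As in the original model, this definition presupposes $\rho_i^L<\rho_i^M$. The remark in Appendix A.3 deals with equality. Given a budget $\gamma\in[0,n]$, denoted $\gamma_\rho$ in Ni et al. (2018), the uncertainty set is

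$$
P=\Big\{\boldsymbol\rho\in\mathbb R^n:\ \rho_i^L\le\rho_i\le\rho_i^U\ \ \forall i\in N,\ \ \sum_{i\in N}\eta_i(\boldsymbol\rho)\le\gamma\Big\}.
$$

The min-max robust model is

$$
\min_{\mathbf r\ge\mathbf 0,\ \sum_ir_i=R}\ \ \max_{\mathbf d\in D,\ \boldsymbol\rho\in P}\ \mathcal Q(\mathbf r,\mathbf d,\boldsymbol\rho).\tag{2}
$$

## 3 Analysis of the Min-Max Robust Model

We first solve model (2) for general data and then specialize to the five closed forms. We write $a^+=\max\{a,0\}$, $q=\min_{i\in N}q_i^-$, and $\bar d=\max_{\mathbf d\in D}\sum_{i\in N}d_i$.

### 3.1 A General Optimal Allocation

Free transportation pools the usable stock. Ni et al. (2018) obtain the following identity by duality, and Appendix A.1 verifies it directly.

**Proposition 1** *Under (i)–(iii), $\mathcal Q(\mathbf r,\mathbf d,\boldsymbol\rho)=q\big(\sum_{i\in N}d_i-\boldsymbol\rho^T\mathbf r\big)^+$. Hence the objective of model (2) equals $q\big(\bar d-\min_{\boldsymbol\rho\in P}\boldsymbol\rho^T\mathbf r\big)^+$, and every allocation that maximizes $\min_{\boldsymbol\rho\in P}\boldsymbol\rho^T\mathbf r$ is optimal.*

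Let $\pi_i=1/(\rho_i^M-\rho_i^L)$, the budget consumed per unit decrease of $\rho_i$. For a nonempty set $S\subseteq N$, let $\pi(S)=\sum_{i\in S}\pi_i$, and define an allocation $\mathbf r^S$ and a *level* $v(S)$ by

$$
r_i^S=\begin{cases}R\,\pi_i/\pi(S),&i\in S,\\0,&i\notin S,\end{cases}
\qquad\qquad
v(S)=\frac{\sum_{i\in S}\pi_i\rho_i^M-\min\{|S|,\gamma\}}{\pi(S)}.\tag{3}
$$

Under $\mathbf r^S$, a unit of budget destroys the same amount of stock at every node of $S$, and at most $\min\{|S|,\gamma\}$ units can be spent on $S$. So at least the proportion $v(S)$ of the stock survives. The next result, proved in Appendix A.2, shows that no allocation improves on the best of these guarantees.

**Proposition 2** *Suppose that (i)–(iii) hold and $\gamma\in[0,n]$. If $S$ maximizes $v$ over the nonempty subsets of $N$, then $\mathbf r^S$ is optimal for model (2), and the optimal cost is $q\big(\bar d-Rv(S)\big)^+$.*

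### 3.2 Minimizing the Deprivation Cost in Closed Form

In each of the five cases, a best set can be read off from (3). Let $[k]=\{1,\dots,k\}$.

**Theorem 3 (Ni et al., 2018, Theorem 5)** *Under (i)–(iii), it is optimal to open all facilities and use the allocation $\mathbf r^*$ below. Ties in the choice of $i^*$ or $k^*$ may be broken arbitrarily.*

*(a) For $\gamma=0$, place all $R$ units at a node $i^*\in\arg\max_{i\in N}\rho_i^M$.*

*(b) For $\gamma=n$, place all $R$ units at a node $i^*\in\arg\max_{i\in N}\rho_i^L$.*

*In the remaining cases, $\gamma\in\{1,\dots,n-1\}$ and $r_i^*=0$ for $i>k^*$.*

*(c) If $\rho_i^M-\rho_i^L=\delta$ for all $i$ and $\rho_1^M\ge\dots\ge\rho_n^M$, take*

$$
k^*\in\arg\max_{k\in N}\ \frac1k\Big(\sum_{j=1}^k\rho_j^M-\min\{k,\gamma\}\delta\Big),\qquad r_i^*=\frac R{k^*}\quad\forall i\in[k^*].
$$

*(d) If $\rho_i^M=\rho^M$ for all $i$ and $\rho_1^L\ge\dots\ge\rho_n^L$, take*

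$$
k^*\in\arg\min_{k\in N}\ \frac{\min\{k,\gamma\}}{\sum_{j=1}^k(\rho^M-\rho_j^L)^{-1}},\qquad r_i^*=\frac{R\,(\rho^M-\rho_i^L)^{-1}}{\sum_{j=1}^{k^*}(\rho^M-\rho_j^L)^{-1}}\quad\forall i\in[k^*].
$$

*(e) If $\rho_i^L=\rho^L$ for all $i$ and $\rho_1^M\ge\dots\ge\rho_n^M$, take*

$$
k^*\in\arg\max_{k\in N}\ \frac{(k-\gamma)^+}{\sum_{j=1}^k(\rho_j^M-\rho^L)^{-1}},\qquad r_i^*=\frac{R\,(\rho_i^M-\rho^L)^{-1}}{\sum_{j=1}^{k^*}(\rho_j^M-\rho^L)^{-1}}\quad\forall i\in[k^*].
$$

Appendix A.3 contains the proof. In the manuscript of Ni et al. (2018), the summands in the denominators of $r_i^*$ in (d) and (e) are printed with the index $i$. Their proof shows that $j$ is intended, and we have corrected this misprint.

Outside the five cases, a best set is still easy to find. The following supplement, proved in Appendix A.4, is not needed for Theorem 3.

**Proposition 4** *Let $\gamma\in[0,n]$, and label the nodes so that $\rho_1^M\ge\dots\ge\rho_n^M$. Then $v$ attains its maximum at a singleton or at one of the sets $[1],\dots,[n]$.*

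Under (i)–(iii), the planner may therefore either use a single site or spread the stock, in proportion to $\pi_i$, over the sites with the highest most likely values.

### 3.3 The Reduction to Vertices

The other theorem of Ni et al. (2018), their Theorem 2, replaces polyhedral uncertainty sets by their vertices in a general two-stage model. It plays no role above. For completeness we restate it, and Appendix A.5 proves it without duality. That proof is the standard convexity argument for fixed recourse (cf. Ben-Tal et al., 2004), and we claim no novelty for it.

**Proposition 5 (Ni et al., 2018, Theorem 2)** *For fixed $\mathbf c_2,\mathbf B,\boldsymbol\Phi,\boldsymbol\Psi,\boldsymbol\Xi,\boldsymbol\xi$ and any first stage decision $\mathbf x_1$, let*

$$
f(\mathbf A,\mathbf b)=\inf\big\{\mathbf c_2^T\mathbf x_2:\ (\boldsymbol\Phi\mathbf A+\boldsymbol\Psi)\mathbf x_1+\mathbf B\mathbf x_2=\boldsymbol\Xi\mathbf b+\boldsymbol\xi,\ \mathbf x_2\ge\mathbf 0\big\}.
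$$

*Let $M_A$ and $M_b$ be nonempty bounded polyhedra, and let $V_A\subseteq M_A$ and $V_b\subseteq M_b$ contain their respective vertices. Then $f$ has the same maximum on $M_A\times M_b$ as on $V_A\times V_b$. The min-max models over these two sets thus have the same objective function.*

## 4 An Illustrative Example

Let $n=3$, $\gamma=1$, $\boldsymbol\rho^M=(0.9,0.8,0.5)$, and $\boldsymbol\rho^L=(0.4,0.55,0.4)$, so that $\boldsymbol\pi=(2,4,10)$. These data fall under none of the five cases. Table 1 lists the candidates from Proposition 4.

Table 1: Levels of the candidate sets

| $S$ | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|---|
| $v(S)$ | $2/5$ | $11/20$ | $2/5$ | $2/3$ | $9/16$ |

The best set is $\{1,2\}$, and its allocation $(R/3,2R/3,0)$ always keeps at least two thirds of the stock. Capping $\boldsymbol\rho^M$ at this level gives the realization $(2/3,2/3,1/2)$, which consumes a budget of $7/15+8/15=1$. In this realization, no allocation keeps more than two thirds.

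The capped realization is not a vertex of $P$. It lies between $(0.4,0.8,0.5)$ and $(0.9,0.55,0.5)$, each of which leaves some node with a proportion of at least $0.8$. Vertices suffice to evaluate a given allocation, but the capped realization gives the sharp bound for all allocations at once. This is why the proof never has to order the potential losses.

## 5 Conclusions

When the network is strongly connected and uncapacitated and shortage is the only cost, one extremal choice solves the robust pre-positioning model. A set of highest level supplies both an optimal allocation and a disaster that certifies its optimality. The five closed forms of Ni et al. (2018) follow by substitution. The argument relies on the pooling identity in Proposition 1, so it does not cover transportation costs or binding capacities.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

*Proof:* Let $\Delta=\sum_id_i-\boldsymbol\rho^T\mathbf r$. Adding the constraints of (1) gives $\sum_iz_i^--\sum_iz_i^+=\Delta$. Thus $\sum_iz_i^-\ge\Delta^+$, and the cost is at least $q\Delta^+$.

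To attain this bound, pick a node $h$ with $q_h^-=q$. For every $i\ne h$, send $\rho_ir_i$ units along a path from $i$ to $h$, and $d_i$ units along a path from $h$ to $i$. Set $z_h^-=\Delta^+$ and $z_h^+=(-\Delta)^+$, and set all other $z_i^\pm$ to zero. This solution is feasible and costs $q\Delta^+$. The remaining claims hold because $q\Delta^+$ is nondecreasing in $\Delta$. □

### A.2 Proof of Proposition 2

*Proof:* Let $\lambda=v(S)$. By (3), the maximality of $S$ says that

$$
\sum_{i\in T}\pi_i(\rho_i^M-\lambda)\le\min\{|T|,\gamma\}\quad\forall T\subseteq N,\qquad\text{with equality for }T=S.\tag{4}
$$

(For $T=\emptyset$, both sides are zero.)

*The allocation $\mathbf r^S$ keeps at least $\lambda R$ in every realization.* Any $\boldsymbol\rho\in P$ satisfies $\pi_i(\rho_i^M-\rho_i)\le\eta_i(\boldsymbol\rho)\le1$ for all $i$, and the $\eta_i(\boldsymbol\rho)$ are nonnegative with sum at most $\gamma$. Hence

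$$
\sum_{i\in S}\pi_i(\rho_i^M-\rho_i)\le\min\{|S|,\gamma\}=\sum_{i\in S}\pi_i(\rho_i^M-\lambda).
$$

This gives $\sum_{i\in S}\pi_i\rho_i\ge\lambda\pi(S)$, and so $\boldsymbol\rho^T\mathbf r^S\ge\lambda R$.

*In one realization, no allocation keeps more than $\lambda R$.* Let $\rho_i^*=\min\{\rho_i^M,\lambda\}$. Taking $T=\{i\}$ in (4) gives $\pi_i(\rho_i^M-\lambda)\le1$, i.e., $\lambda\ge\rho_i^L$, so $\rho_i^L\le\rho_i^*\le\rho_i^M$. Taking $T=\{i:\rho_i^M>\lambda\}$ gives

$$
\sum_{i\in N}\eta_i(\boldsymbol\rho^*)=\sum_{i\in T}\pi_i(\rho_i^M-\lambda)\le\gamma.
$$

Thus $\boldsymbol\rho^*\in P$. Since $\rho_i^*\le\lambda$ for all $i$, every allocation $\mathbf r$ has $(\boldsymbol\rho^*)^T\mathbf r\le\lambda R$.

Therefore $\mathbf r^S$ maximizes $\min_{\boldsymbol\rho\in P}\boldsymbol\rho^T\mathbf r$, with value $\lambda R$, and Proposition 1 applies. □

### A.3 Proof of Theorem 3

*Proof:* The stated allocations are $\mathbf r^{\{i^*\}}$ and $\mathbf r^{[k^*]}$. By Proposition 2, it suffices to check that $\{i^*\}$ or $[k^*]$ maximizes $v$. We substitute into (3), using $\pi_i\rho_i^M=\pi_i\rho_i^L+1$ in (b) and (e).

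In (a), $v(S)$ is the $\pi$-weighted average of $\rho_i^M$ over $S$. In (b), it is the $\pi$-weighted average of $\rho_i^L$ over $S$. An average never exceeds its largest term, so $\{i^*\}$ is a maximizer in both cases.

In the other cases, a set $S$ of size $k$ has the level

$$
\begin{aligned}
\text{(c)}\quad v(S)&=\frac1k\Big(\sum_{i\in S}\rho_i^M-\min\{k,\gamma\}\delta\Big),&&\text{where }\rho_1^M\ge\dots\ge\rho_n^M;\\
\text{(d)}\quad v(S)&=\rho^M-\frac{\min\{k,\gamma\}}{\pi(S)},&&\text{where }\pi_1\ge\dots\ge\pi_n;\\
\text{(e)}\quad v(S)&=\rho^L+\frac{(k-\gamma)^+}{\pi(S)},&&\text{where }\pi_1\le\dots\le\pi_n.
\end{aligned}
$$

In each line, the ordering makes $[k]$ a best set of size $k$. The condition defining $k^*$ says precisely that $k^*$ maximizes $v([k])$. □

**Remark.** One may extend the model to allow $\rho_i^L=\rho_i^M$ by reading $0/0$ as $0$ in $\eta_i$. The formulas in (d) and (e) are then undefined, while (a), (b), and (c) with $\delta=0$ remain true. Indeed, in these three cases $P$ has a componentwise smallest element, namely $\boldsymbol\rho^M$, $\boldsymbol\rho^L$, and $\boldsymbol\rho^M$, respectively. The stated allocation uses only nodes at which this element is largest, so it is optimal by Proposition 1.

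### A.4 Proof of Proposition 4

*Proof:* Let $S$ maximize $v$, and let $\lambda=v(S)$. If $|S|\le\gamma$, then $v(S)$ is a weighted average of the numbers $\rho_i^L=v(\{i\})$, $i\in S$, so some singleton is also a maximizer.

If $|S|>\gamma$, let $T=\{i:\rho_i^M\ge\lambda\}$. Since (3) gives $\lambda\le\rho_1^M$, we have $T=[k]$ for some $k\ge1$. The set $T$ collects exactly the nonnegative terms $\pi_i(\rho_i^M-\lambda)$, so

$$
\sum_{i\in T}\pi_i(\rho_i^M-\lambda)\ge\sum_{i\in S}\pi_i(\rho_i^M-\lambda)=\gamma\ge\min\{|T|,\gamma\}.
$$

Hence $v(T)\ge\lambda$. □

### A.5 Proof of Proposition 5

*Proof:* Let $w\in[-\infty,+\infty]$ be the largest value of $f$ on the finitely many pairs of vertices. These pairs lie in $V_A\times V_b$, so it suffices to show that $f\le w$ on $M_A\times M_b$. We may assume that $w<+\infty$.

Fix a real $t>w$, and let $C$ be the set of pairs $(\mathbf A,\mathbf b)$ that admit a feasible $\mathbf x_2$ with $\mathbf c_2^T\mathbf x_2\le t$. These conditions are linear in $(\mathbf A,\mathbf b,\mathbf x_2)$, so $C$ is convex. It contains every pair of vertices, and hence their convex hull $M_A\times M_b$. Thus $f\le t$ on $M_A\times M_b$ for every $t>w$. □
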